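# The Sample Size Needed to Learn Effect Modification from a Multi-Arm Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple index models for treatment contrasts allow effect modifiers to be estimated without a model for the main effect. We determine what this freedom costs when the number $p$ of Gaussian covariates is large, and show that the cost depends on the arms of the trial. For any number of arms, any number of indices and any links with finite moments, we define an integer $\kappa$ through an algebraic condition on the contrasts. Up to logarithmic factors, $p^{\max(1,\kappa/2)}$ subjects suffice for a polynomial time estimator, and statistical query and low-degree lower bounds match this exponent. The proof rests on an exact alternative: either a polynomial estimating function removes the main effect and retains the signal, or one main effect hides the indices in all arms at once. In additive dose and factorial designs, $K$ arms give access to a $K$-dimensional space of polynomials in the effects. Any added arm can lower $\kappa$ from an arbitrarily large value to one.

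## 1 Introduction

A trial that aims to personalize treatment must find the few combinations of baseline covariates that modify the treatment effect. The same covariates also predict the outcome regardless of treatment. This main effect is often larger and more complicated than the effect modification, so it is attractive to leave it unspecified.

Song et al. (2017) did so with a single index model for the treatment contrast. Liang and Yu (2018) developed a multiple index model for any number of treatments and characterized its estimating equations; see also Huang and Yang (2020). Liang and Yu asked how the main effect influences the learning of the contrasts. In their analysis $p$ is fixed, a consistent initial estimator is given, and the main effect enters only the asymptotic variance. This leaves open how many subjects are needed to find the indices when $p$ is large.

Without a main effect, that question is well understood for Gaussian covariates. Methods linear in the outcome are governed by the information exponent or leap (Ben Arous et al., 2021; Abbe et al., 2023). Transforming the outcome can do much better (Chen and Meka, 2020; Lee et al., 2024). The sharp exponent is the generative leap, which is at most two for polynomial links (Damian et al., 2024, 2025). Independent Gaussian noise preserves the generative exponent (Damian et al., 2024), and Defilippis et al. (2026) study the dependence on the noise level. An unknown main effect is different, because it depends on the covariates and enters every nonlinear transformation of the outcome.

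A trial does supply one constraint: the main effect is the same in every arm. Suppose that doses $-1,0,1$ produce outcomes $b-\theta$, $b$, $b+\theta$, where $b$ is an arbitrary baseline. Then
$$(b+\theta)^2-2b^2+(b-\theta)^2=2\theta^2 .$$
Thus three arms give access to $\theta^2$, although each subject is seen in only one arm. We show that identities of this kind, with coefficients that may depend on the covariates, determine the sample size exponent.

We make three contributions. First, we prove that such identities are the only obstruction to hiding the indices behind a main effect. Second, we derive the exponent for every number of arms and indices, with an estimator that attains it and also selects the number of indices. Third, we evaluate the exponent for trial designs. A multi-arm trial can be cheaper than each of its two-arm comparisons by an arbitrarily large power of $p$, even when its contrasts are linearly independent.

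Several ingredients come from earlier work. Removing a nuisance term by an identity is the idea of functional differencing (Bonhomme, 2012), and recovering powers of a slope is familiar from random coefficient models (Beran and Hall, 1992; Botosaru and Powell, 2026). Our estimator combines the iterative subspace search of Diakonikolas et al. (2025) with the tensor unfolding of Damian et al. (2025). The step from matched moments to query lower bounds follows Diakonikolas et al. (2017, 2025). Those lower bounds start from a distribution with matched moments. The main work here is to decide exactly when a shared main effect can produce one.

## 2 A semiparametric framework for multi-arm trials

Let $X\sim N(0,I_p)$. The treatment $T\in\{1,\dots,K\}$ has known propensities $\pi_a(X)\ge\pi_0>0$. We observe $n$ independent copies of $(X,T,Y)$, where
$$Y=\eta(X)+g_T(B_0^\top X)+\sigma\epsilon. \tag{2.1}$$
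Here $B_0$ is a $p\times d$ matrix with orthonormal columns, $\sigma>0$, and $\epsilon\sim N(0,1)$ is independent of $(X,T)$. This is the contrast model of Liang and Yu with an error law common to all arms, a condition they also use for local efficiency. The quantities $K,d,g,\sigma,\pi_0$ are fixed as $p\to\infty$.

We assume the following throughout. A *gauge* is a nondecreasing unbounded function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$.

- **(C.1)** Each $g_a$ is measurable and has all moments under $N(0,I_d)$.
- **(C.2)** There is no proper subspace $S\subset\mathbb R^d$ such that all contrasts $g_a-g_1$ are, almost everywhere, functions of the projection onto $S$.
- **(C.3)** $E\,\Phi(|\eta(X)|)\le1$ for a fixed gauge $\Phi$.

Condition (C.2) identifies the column space of $B_0$. Condition (C.3) asks only that the main effects form a tight family.

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $P_S$ for the projector onto $S$. The loss of an estimated projector $\hat P$ is $\|\hat P-B_0B_0^\top\|$. A loss below one implies that $\hat P$ has rank $d$. Constants $c,C$ do not depend on $n,p,B_0$ or $\eta$.

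Let $\mathbf H_j(x)=(-1)^je^{|x|^2/2}\nabla^je^{-|x|^2/2}$ be the Hermite tensor of order $j$. Its entries are the products $H_\alpha$ of univariate Hermite polynomials $\mathrm{He}_j$. For a function $f$ of a standard normal vector, put $C_j(f)=E(f\mathbf H_j)$, so that $Ef^2=\sum_j|C_j(f)|^2/j!$. The *unfolding* of a tensor is the matrix whose rows are indexed by its first argument.

For a family $\mathcal F$ of functions on $\mathbb R^d$ and a proper subspace $S$, let $\lambda(S)$ be the least $l\ge1$ such that
$$C_{i+l}(f)(s_1,\dots,s_i,u_1,\dots,u_l)\ne0$$
for some $f\in\mathcal F$, $i\ge0$, $s_1,\dots,s_i\in S$ and $u_1,\dots,u_l\in S^\perp$. The information leap of the family is $\operatorname{leap}(\mathcal F)=\max_S\lambda(S)$.

## 3 Estimating functions free of the main effect

Let $\zeta\sim N(0,I_d)$, and let $\mathcal H_k$ be the space of polynomials in $\zeta$ with degree at most $k$ and mean zero. Let $G_1,\dots,G_K$ be functions of $\zeta$ with all moments.

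**Definition 3.1.** A *witness of degree $k$* for $G$ is a family of polynomials $\Psi_a(\zeta,y)=\sum_mh_{am}(\zeta)y^m$, with $h_{am}\in\mathcal H_k$, such that for almost every $\zeta$,
$$\sum_{a=1}^K\Psi_a\{\zeta,\,b+G_a(\zeta)\}=f(\zeta)\quad\text{for all }b\in\mathbb R, \tag{3.1}$$
where $Ef(\zeta)\ne0$.

For $G=g$, the estimating function $\pi_T(X)^{-1}\Psi_T(B_0^\top X,Y)$ then has mean $Ef$ for every main effect with enough moments. The centering of $h_{am}$ makes the mean zero when $B_0^\top X$ is replaced by covariates independent of the potential outcomes.

For $N>1$ and $L>0$, let $\rho_L$ be the density proportional to $(1+|b|/L)^{-N}$.

**Theorem 3.1.**

(i) *Suppose $G$ has a witness of degree $k$, and let $b$ be any random variable, with any dependence on $\zeta$. Then for every sufficiently small $t>0$ there are $a$ and $h\in\mathcal H_k$ with $E[h(\zeta)e^{it\{b+G_a(\zeta)\}}]\ne0$.*

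(ii) *Suppose $G$ has no witness of degree $k$. Then for every $N>1$ and all large $L$ there is a conditional density $q(b\mid\zeta)$, lying between $\frac12\rho_L(b)$ and $\frac32\rho_L(b)$, under which*
$$E\{h(\zeta)\mid b+G_a(\zeta)\}=0\quad\text{for all }h\in\mathcal H_k\text{ and all }a. \tag{3.2}$$

In part (ii), a single baseline defeats every transformation of the outcome in every arm. All proofs are in the Supplemental Materials.

With several indices, directions already found help in finding the rest. These directions may mix effect modifiers with purely prognostic covariates. We therefore describe partial knowledge by a matrix $0\preceq A\preceq I_d$ and write
$$Z_A=A^{1/2}\xi+(I-A)^{1/2}\zeta .$$
Here $\xi$ and $\zeta$ are independent $N(0,I_d)$ vectors, of which $\xi$ is known. Knowing a subspace $V\subset\mathbb R^p$ corresponds to $A=B_0^\top P_VB_0$.

**Definition 3.2.** Let $\ell(A)$ be the least $k$ for which the functions $\zeta\mapsto g_a(Z_A)$ have a witness of degree $k$ for a non-null set of $\xi$. The *trial exponent* is
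$$\kappa=\max_{0\preceq A\preceq I,\ A\ne I}\ell(A).$$

Adding a common function to all $g_a$ does not change (3.1), so $\kappa$ depends only on the contrasts.

**Proposition 3.1.** *Let $\mathcal F$ contain the contrasts. Suppose each $f\in\mathcal F$ satisfies $f(z)=\sum_a\psi_a\{b+g_a(z)\}$ for all $b$ and $z$, for some univariate polynomials $\psi_a$. Then $\kappa\le\operatorname{leap}(\mathcal F)<\infty$. Moreover, $\ell(A)=1$ for every nonsingular $A\ne I$.*

In particular, when $d=1$, $\kappa$ is the least degree of a witness for $g$ itself.

## 4 Estimation and algorithm

The estimator takes $\kappa$ and a tuning integer $M$ as inputs. It uses neither the links nor the witnesses. Half of the data is used for screening and half for the final estimate.

### 4.1 Screening

Consider the $2KM$ bounded weights
$$\omega=\frac{1(T=a)}{\pi_a(X)}\cos(Y/j),\qquad \omega=\frac{1(T=a)}{\pi_a(X)}\sin(Y/j),\qquad a\le K,\ j\le M .$$
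For a subspace $V$, let $S_V$ be the matrix with $p$ rows formed by placing side by side the unfoldings of
$$\omega\,(P_{V^\perp}^{\otimes l}\otimes P_V^{\otimes i})\,\mathbf H_{l+i}(X),\qquad 1\le l\le\kappa,\quad 0\le i\le M,$$
over all weights $\omega$. Arguments in $V$ are written in an orthonormal basis of $V$.

Put $C_0=2(M+\kappa)+6$, and split the screening data into batches of size $n_0=\lceil p^{\max(1,\kappa/2)}(\log p)^{C_0-1}\rceil$.

1. Let $V$ be the span of the first $M$ coordinate vectors.
2. Compute the averages $\bar S_1,\bar S_2$ of $S_V$ over two unused batches.
3. If the largest eigenvalue of $(\bar S_1\bar S_2^\top+\bar S_2\bar S_1^\top)/2$ exceeds $1/(4M^2)$, add its eigenvector to $V$ and return to Step 2. Stop otherwise, or when the batches run out.

### 4.2 Final estimate and dimension determination

The space $V$ may contain prognostic directions, which the contrasts now remove. Let $[Y]_R$ be $Y$ truncated to $[-R,R]$, with $R=(n/p)^{1/4}$, and put
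$$\omega_a=\Big\{\frac{1(T=a)}{\pi_a(X)}-\frac{1(T=1)}{\pi_1(X)}\Big\}[Y]_R .$$
Place side by side the unfoldings of $\omega_a(I\otimes P_V^{\otimes(j-1)})\mathbf H_j(X)$ for $2\le a\le K$ and $1\le j\le M$. Average this matrix over the second half of the data. The estimator $\hat P$ projects onto the left singular vectors whose singular values exceed $1/M$. The whole procedure runs in time polynomial in $n$ and $p$.

## 5 Theoretical results

We answer three questions.

1. How many subjects does the estimator need?
2. Can another efficient procedure use fewer?
3. How many are needed when computation is unrestricted?

**Theorem 5.1.** *For every gauge $\Phi$ there is $M_0$ such that the following holds for each fixed $M\ge M_0$. If*
$$n\ge p^{\max(1,\kappa/2)}(\log p)^{C_0},$$
*then the loss of $\hat P$ tends to zero in probability, uniformly in $B_0$, $\eta$ and the propensities. If also $\Phi(s)\ge cs^4$, then taking $R=\infty$ gives loss $O_P(\sqrt{p/n})$ uniformly.*

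For the second question we use two standard frameworks. A *statistical query algorithm* with sample size $n$ adaptively chooses functions $\psi(X,T,Y)\in[0,1]$. For each one it receives the mean $\mu=E\psi$, up to an arbitrary error of size at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ (Feldman et al., 2017). We let it know $g$ and $\sigma$, and choose new propensities for each query. The *low-degree* framework studies the norm of the projection of a likelihood ratio onto polynomials of bounded degree. A norm tending to one means that no such polynomial separates the two hypotheses (Kunisky et al., 2019).

**Theorem 5.2.** *Let $\kappa\ge2$. There are a gauge $\Phi$ and constants $c,C$ such that the following hold for large $p$, all $m\ge1$ and all $n\le c(p/m)^{\kappa/2}$.*

(i) *For every statistical query algorithm making at most $e^m$ queries, there are $B_0$, a main effect satisfying (C.3), and valid answers for which the loss exceeds $1/2$ with probability at least $1-2e^{-m}-C/p$.*

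(ii) *Under equal allocation, there is a prior on $(B_0,\eta)$ satisfying (C.3) for which the law of the sample is within total variation $C/p$ of a law $\mathbb P$ with*
$$\big\|(d\mathbb P/dP_0^n)^{\le m}\big\|_{L^2(P_0^n)}^2\le\exp\{Cn(m/p)^{\kappa/2}\}.$$
*Under $P_0$, the last $p-d$ covariates are standard normal and independent of all other variables. The projection is onto polynomials of degree at most $m$ in these covariates, with arbitrary dependence on the other variables.*

*If $\ell(0)=\kappa$, as always holds for $d=1$, one may take $\Phi(s)=(s/C_r)^r$ for any prescribed $r\ge1$ and a suitable $C_r$.*

Taking $m=(\log p)^2$ matches Theorem 5.1 up to logarithmic factors. The case $\kappa=1$ is covered by the next result, which also shows that any cost beyond $n\asymp p$ is computational.

**Theorem 5.3.** *If $n/p\to\infty$, an exhaustive search that uses $g$ is uniformly consistent. If $n/p\to0$, no estimator is uniformly consistent. If the $g_a$ have square integrable gradients and $n\ge p$, no estimator has loss $o_P(\sqrt{p/n})$ uniformly.*

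## 6 Application to the design of trials

Suppose the arms combine $r$ additive factors at distinct levels $\mathcal D=\{\tau_1,\dots,\tau_K\}\subset\mathbb R^r$, so that
$$g_a(z)=\tau_a^\top\theta(z),\qquad \theta:\mathbb R^d\to\mathbb R^r,$$
where $\theta$ has all moments. For a nonzero power series $F$, let $F_\downarrow$ be its nonzero homogeneous part of lowest degree. The *least space* of de Boor and Ron (1990) is
$$\Pi(\mathcal D)=\operatorname{span}\big\{F_\downarrow:\ 0\ne F\in\operatorname{span}(e^{\tau_1^\top u},\dots,e^{\tau_K^\top u})\big\}.$$
Gaussian elimination by degree gives a basis $F_1,\dots,F_K$ of the span of the exponentials such that the $Q_i=(F_i)_\downarrow$ form a basis of $\Pi(\mathcal D)$. Thus $\Pi(\mathcal D)$ has dimension $K$. It contains the constants and each $(\tau_a-\tau_1)^\top u$.

| Design | $\Pi(\mathcal D)$ |
|---|---|
| Control and $r$ separate treatments | affine functions |
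| $K$ doses of one treatment | span of $1,u,\dots,u^{K-1}$ |
| Full $2^r$ factorial | multilinear polynomials |

Call a map $\vartheta:\mathbb R^d\to\mathbb R^r$ *$k$-free* if $\sum_ih_iQ_i(\vartheta)=0$ almost everywhere, with $h_i\in\mathcal H_k$, forces all $h_i=0$.

**Theorem 6.1.** *Let $k=\operatorname{leap}\{Q\circ\theta:Q\in\Pi(\mathcal D)\}$. Then $\kappa\le k$. Equality holds if, for some $S$ attaining this leap and almost every $\xi$, the section $\zeta\mapsto\theta(P_S\xi+P_{S^\perp}\zeta)$ is constant or $(k-1)$-free. In particular, for $K$ doses of one treatment and any polynomial $\theta$,*
$$\kappa=\operatorname{leap}\{\theta,\theta^2,\dots,\theta^{K-1}\}.$$

**Corollary 6.1.** *Let $\theta$ be a pure interaction of order $k\ge2$, meaning that $C_j(\theta)=0$ for $j\ne k$. Then $\kappa=k$ with two doses and $\kappa=2$ with three.*

For example, a product of six unknown orthogonal indices has threshold $p^3$ with two doses and $p$ with three, up to logarithmic factors. The next theorem shows that every part of the least space matters.

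**Theorem 6.2.** *Let $\mathcal D,\mathcal D'\subset\mathbb R^r$ be designs with at least two arms each and $\Pi(\mathcal D')\not\subset\Pi(\mathcal D)$. For every $k\ge1$ there is a polynomial $\theta:\mathbb R\to\mathbb R^r$ with $\kappa>k$ under $\mathcal D$ and $\kappa=1$ under $\mathcal D'$.*

By comparing dimensions, the hypothesis holds whenever $\mathcal D'$ has more arms than $\mathcal D$.

Witnesses can also use relations whose coefficients depend on the covariates. Take $d=1$, $k\ge5$ and
$$(g_1,g_2,g_3,g_4)=(0,\mathrm{He}_{k-1},\mathrm{He}_k,\mathrm{He}_{k+1}).$$
The contrasts are linearly independent and have leap $k-1$. By Theorem 6.1, every two-arm comparison has exponent at least $k-1$. Now put
$$(h_1,h_2,h_3,h_4)=\mathrm{He}_2(z)\,(z-k-1,\ k,\ -z,\ 1).$$
These polynomials lie in $\mathcal H_3$ and sum to zero, and the Hermite recurrence gives $\sum_ah_ag_a=0$. Hence $\sum_ah_a(b+g_a)^2=\sum_ah_ag_a^2$. Since $E(\mathrm{He}_2\mathrm{He}_j^2)=2j\cdot j!$ and $h_3g_3^2$ is odd, this function has positive mean. The four-arm trial therefore has $\kappa\le3$ for every $k$.

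## 7 Discussion

With many covariates, an unspecified main effect can change the power of $p$ in the required sample size, and the choice of arms determines by how much. This gives a reason to include intermediate doses even when the dose response is known to be linear.

The results have limits. The computational lower bounds concern two restricted classes of procedures and a least favorable main effect. They do not exclude every polynomial time algorithm, and a particular main effect may be easier. The gain from extra arms relies on the error law being shared across arms. The constant $M_0$ comes from a compactness argument and is not explicit. Non-Gaussian covariates and uniformly bounded main effects remain to be studied.

## Supplemental Materials

### S.1 Proof of Theorem 3.1

We first restate the definition of a witness. Let $u_a(\zeta,s)$ be power series in $s$ with coefficients in $\mathcal H_k$, and put
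$$R(\zeta,s)=\sum_au_a(\zeta,s)e^{sG_a(\zeta)}=\sum_jR_j(\zeta)s^j. \tag{S.1}$$
For $\nu\ge0$, let $\Psi_a(\zeta,y)$ be the coefficient of $s^\nu$ in $u_a(\zeta,s)e^{sy}$. Every family of polynomials allowed in Definition 3.1 arises in this way, with $u_a$ polynomial in $s$. Moreover,
$$\sum_a\Psi_a(\zeta,b+G_a)=\sum_{j\le\nu}R_j(\zeta)\frac{b^{\nu-j}}{(\nu-j)!}.$$
So a witness exists exactly when, for some series (S.1), the first coefficient that is not almost everywhere zero has nonzero mean.

**Part (i).** Take such a series with polynomial $u_a$ and leading term $f(\zeta)s^\nu$. For real $|t|\le1$, Taylor's theorem bounds $|R(\zeta,it)-f(\zeta)(it)^\nu|$ by $|t|^{\nu+1}$ times a polynomial in $|\zeta|$ and $|G|$. Dominated convergence gives
$$(it)^{-\nu}E\{e^{itb}R(\zeta,it)\}\to Ef\ne0\qquad(t\to0).$$
The expectation on the left is a linear combination of the moments in the statement.

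**Part (ii).** We solve the constraints near frequency zero and then turn the solution into a density.

Let $h_j$ be a basis of $\mathcal H_k$, and let $v(\zeta,s)$ be the vector with entries $h_j(\zeta)e^{sG_a(\zeta)}$. Let $\mathcal W$ consist of the bounded measurable real functions that vanish outside a set on which $G$ is bounded. For $w\in\mathcal W$, the function $V_w(s)=E\{w(\zeta)v(\zeta,s)\}$ is entire.

Let $\mathcal O$ be the ring of real power series that converge near zero, and let $\mathcal N$ be the $\mathcal O$-module generated by the $V_w$. Every nonzero ideal of $\mathcal O$ has the form $s^\nu\mathcal O$. The elementary divisor theorem therefore gives a matrix $U(s)$, invertible over $\mathcal O$, such that
$$U\mathcal N=\bigoplus_ms^{\nu_m}\mathcal O,\qquad \nu_m\in\{0,1,\dots,\infty\},$$
with the convention $s^\infty=0$.

The $m$th entry $R^{(m)}$ of $Uv$ has the form (S.1). For $j<\nu_m$ we have $E\{wR_j^{(m)}\}=0$ for all $w\in\mathcal W$, so $R^{(m)}_j=0$ almost everywhere. There are two cases.

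- If $\nu_m=\infty$, then for almost every $\zeta$, $R^{(m)}(\zeta,\cdot)$ vanishes on the disc of convergence of $U$.
- If $\nu_m<\infty$, then $ER^{(m)}_{\nu_m}=0$, because there is no witness.

Since $G$ has all moments, $V(t)=Ev(\zeta,it)$ is infinitely differentiable for real $t$, and derivatives pass under the expectation. Near zero, the $m$th entry of $U(it)V(t)$ is zero in the first case. In the second case it equals $t(it)^{\nu_m}c_m(t)$ with $c_m$ smooth. The $m$th column of $U^{-1}$, multiplied by $s^{\nu_m}$, belongs to $\mathcal N$. Hence there are finitely many $w_l\in\mathcal W$ and smooth complex functions $\gamma_l$ with
$$V(t)=t\sum_l\gamma_l(t)V_{w_l}(it),\qquad |t|<t_0 .$$

Choose a smooth $\chi$ with compact support in $(-t_0,t_0)$ and $\chi(0)=1$. Define
$$\phi(\zeta,t)=\chi(t)\Big\{1-t\sum_l\gamma_l(t)w_l(\zeta)\Big\},\qquad r(\zeta,x)=\operatorname{Re}\frac1{2\pi}\int e^{-itx}\phi(\zeta,t)\,dt .$$
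Then $E\{\phi(\zeta,t)v(\zeta,it)\}=0$ for every real $t$, and $\phi(\zeta,0)=1$. Consequently
$$\int r(\zeta,x)\,dx=1,\qquad E[h(\zeta)\,r\{\zeta,y-G_a(\zeta)\}]=0 \tag{S.2}$$
for all $y$, $a$ and $h\in\mathcal H_k$. Also, $r$ is a finite sum of Schwartz functions of $x$ with bounded coefficients in $\zeta$.

Put $q(b\mid\zeta)=\int\rho_L(b-x)r(\zeta,x)\,dx$. We have
$$(1+|x|/L)^{-N}\le\frac{\rho_L(b-x)}{\rho_L(b)}\le(1+|x|/L)^N. \tag{S.3}$$
It follows that
$$\Big|\frac{q(b\mid\zeta)}{\rho_L(b)}-1\Big|\le\int\{(1+|x|/L)^N-1\}\,|r(\zeta,x)|\,dx\to0$$
as $L\to\infty$, uniformly in $(b,\zeta)$. So $q$ is a density with the stated bounds. Convolving (S.2) with $\rho_L$ gives (3.2). ∎

### S.2 Proof of Proposition 3.1

If a nonzero vector annihilates all Hermite tensors of all contrasts, the contrasts are constant in that direction. By (C.2), there is therefore a finite $J$ such that
$$\text{the unfoldings of }C_j(g_a-g_1),\ 1\le j\le J,\ a\le K,\text{ together have rank }d. \tag{S.4}$$
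Given a proper subspace $S$, contract these tensors with a nonzero $u\in S^\perp$ and split the other arguments along $S\oplus S^\perp$. This shows $\lambda(S)\le J$.

The Hermite generating function gives
$$E\{f(Z_A)\,\mathbf H_i(\xi)\otimes\mathbf H_l(\zeta)\}=\big[(A^{1/2})^{\otimes i}\otimes\{(I-A)^{1/2}\}^{\otimes l}\big]C_{i+l}(f). \tag{S.5}$$
For $f\in\mathcal F$ and $h\in\mathcal H_k$, the polynomials $h(\zeta)\psi_a(y)$ form a witness whenever $E\{h(\zeta)f(Z_A)\mid\xi\}\ne0$. Thus $\ell(A)>k$ forces (S.5) to vanish for all $i\ge0$ and $1\le l\le k$.

If $A$ is singular with range $S$, the range of $I-A$ contains $S^\perp$, so $\ell(A)\le\lambda(S)$. If $A\ne I$ is nonsingular, vanishing at $l=1$ contradicts (S.4), so $\ell(A)=1$. ∎

### S.3 Proof of Theorem 5.1

**Lemma S.1.** *For all large $M$ the following holds. Let $\|I-A\|\ge1/2$, and let $b=b_1+b_2$ be jointly distributed with $(\xi,\zeta)$, where $E\Phi(|b_1|)\le1$ and $b_2\sim N(0,\sigma^2)$. Then*
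$$\big|E\big[H_\alpha(\xi)H_\beta(\zeta)e^{i\{b+g_a(Z_A)\}/j}\big]\big|>1/M$$
*for some $a\le K$, some $j\le M$, some $H_\alpha$ of degree at most $M$, and some $H_\beta$ of degree between $1$ and $\kappa$.*

*Proof.* Otherwise take counterexamples $(A_M,b_M)$ with $M\to\infty$. By tightness, along a subsequence $A_M\to A\ne I$ and $(\xi,\zeta,b_M)$ converges in law to some $(\xi,\zeta,b)$.

Each fixed expectation converges along this subsequence. For continuous $g_a$ this follows from uniform integrability. In general, replace $g_a$ by a continuous $\tilde g_a$. Since $Z_{A_M}$ is standard normal, the expectation changes by at most $C\|g_a-\tilde g_a\|_{L^2}$, uniformly in $M$.

All the expectations therefore vanish in the limit. By completeness of the $H_\alpha$, for almost every $\xi$,
$$E\big[h(\zeta)e^{i\{b+g_a(Z_A)\}/j}\mid\xi\big]=0\quad\text{for all }h\in\mathcal H_\kappa,\ a\le K,\ j\ge1 .$$
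Theorem 3.1(i), applied conditionally on $\xi$, gives $\ell(A)>\kappa$. This is a contradiction. ∎

**Lemma S.2.** *Let $N_V=ES_V$. Then $E\|\bar S_1\bar S_2^\top-N_VN_V^\top\|^2\to0$, uniformly over the model and over $V$ of bounded dimension.*

*Proof.* Write $S=S_V$ and $\nu=M+\kappa$. The matrix $S$ has $p'\le Cp^{\kappa-1}$ columns. Boundedness of the weights and Gaussian hypercontractivity give
$$\|\langle S,F\rangle\|_{L^r}\le Cr^{\nu/2}|F|,\qquad r\ge2,$$
for every fixed matrix $F$. In particular $|N_V|\le C$. For a fixed matrix $D$ with $p'$ rows and at most $\max(p,p')$ columns, it follows that
$$\|E\,SDD^\top S^\top\|\le C|D|^2,\qquad \|E\,D^\top S^\top SD\|\le Cp\|D\|^2,$$
$$E\max_{i\le n_0}|S_iD|^2\le C(\log p)^\nu p|D|^2 .$$
Here $S_1,\dots,S_{n_0}$ are independent copies of $S$, and the last bound uses $r=\log n_0$.

Theorem I of Tropp (2015) states that independent centered $d_1\times d_2$ matrices $Z_i$ satisfy
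$$\Big(E\big\|\textstyle\sum_iZ_i\big\|^2\Big)^{1/2}\le\sqrt{c_*v}+c_*\big(E\max_i\|Z_i\|^2\big)^{1/2},$$
where $c_*=4(1+2\lceil\log(d_1+d_2)\rceil)$ and $v=\max(\|\sum_iEZ_iZ_i^\top\|,\|\sum_iEZ_i^\top Z_i\|)$. Since $n_0\ge p$, this yields
$$E\|(\bar S-N_V)D\|^2\le L_p\,\frac{|D|^2+p\|D\|^2}{n_0},\qquad L_p=C(\log p)^{\nu+2}. \tag{S.6}$$
Taking $D=I$ gives $E\|\bar S_2\|^2\le C+2L_p(p'+p)/n_0$. Now write
$$\bar S_1\bar S_2^\top-N_VN_V^\top=(\bar S_1-N_V)\bar S_2^\top+N_V(\bar S_2-N_V)^\top .$$
Apply (S.6) conditionally with $D=\bar S_2^\top$, and then with $D=N_V^\top$. In both cases $|D|^2\le p\|D\|^2$. The mean squared error is at most $CL_p^2(p/n_0+p^\kappa/n_0^2)$, which tends to zero. ∎

**Screening stops after boundedly many rounds.** Put $\delta=1/(2M)$. By Lemma S.2, with probability tending to one the estimation error is at most $\delta^2/2$ in any fixed number of rounds. On this event each added unit vector $v$ is orthogonal to $V$ and satisfies $|v^\top N_V|^2\ge\delta^2/2$.

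Let $F$ consist of the unfoldings of the unprojected tensors $E\{\omega\mathbf H_{l+i}(X)\}$. Then $|v^\top N_V|\le|v^\top F|$. Also $|F|^2\le C$, by Parseval's identity and $|E(\omega\mid X)|\le1$. The added vectors are orthonormal, so there are at most $2C/\delta^2$ of them. At termination, $\|N_V\|^2\le3\delta^2/2$.

**The screened space sees every index.** Let $A=B_0^\top P_VB_0$, and take $M\ge d$ and $p$ large. Polar decomposition gives
$$P_VB_0=U_1A^{1/2},\qquad P_{V^\perp}B_0=U_2(I-A)^{1/2},$$
where $U_1$ and $U_2$ have $d$ orthonormal columns in $V$ and $V^\perp$, respectively. With $\xi=U_1^\top X$ and $\zeta=U_2^\top X$, we have $B_0^\top X=Z_A$.

Take $b=\eta(X)+\sigma\epsilon$. The real and imaginary parts of each expectation in Lemma S.1 have the form $u^\top N_Vu'$ for unit vectors $u,u'$. Each expectation thus has modulus at most $\sqrt3\,\delta<1/M$. Lemma S.1 gives $A\succeq I/2$.

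**The final step.** Replace $\omega_a$ in Section 4.2 by the contrast $(g_a-g_1)(B_0^\top X)$ and take expectations. The resulting matrix $F_*$ satisfies
$$F_*F_*^\top=B_0\Big\{\sum_{a,j}C_{aj}A^{\otimes(j-1)}C_{aj}^\top\Big\}B_0^\top,$$
where $C_{aj}$ is the unfolding of $C_j(g_a-g_1)$. Let $M\ge J$. By (S.4) and $A\succeq I/2$, $F_*$ has the same column space as $B_0$, and its $d$th singular value is at least some $s_*>0$ depending only on $g$. Take $M>2/s_*$.

Truncation is monotone and 1-Lipschitz. Hence $E(\omega_a\mid X)$ differs from the contrast in $L^2$ by at most
$$\beta_R=\max_a\big\|(g_a-g_1)\,1\{|b|+\textstyle\max_{a'}|g_{a'}|>R\}\big\|_{L^2}.$$
By (C.1) and (C.3), $\beta_R\to0$ uniformly as $R\to\infty$. The sample matrix has $O(p)$ entries, each of variance at most $C\max_a\|\omega_a\|_{L^4}^2/n$. Its distance from $F_*$ is therefore
$$O_P\big(\beta_R+\textstyle\max_a\|\omega_a\|_{L^4}\sqrt{p/n}\big).$$
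This is $o_P(1)$ for $R=(n/p)^{1/4}$. It is $O_P(\sqrt{p/n})$ for $R=\infty$ under a fourth moment bound. Weyl's inequality and Wedin's perturbation bound give the rank and the loss. ∎

### S.4 Proof of Theorem 5.2

**Step 1: a random baseline.** Choose $A$ with $\ell(A)=\kappa$, taking $A=0$ if possible. It is singular by Proposition 3.1. Fix $N>1$. For almost every $\xi$, Theorem 3.1(ii) applies with $k=\kappa-1$ to $G_a(\zeta)=g_a(Z_A)$. We may also require that $L$ be an integer and that
$$E_\zeta\big(1+\textstyle\max_a|G_a|/L\big)^{2N}\le2. \tag{S.7}$$

The pair $(L,q)$ can be chosen measurably in $\xi$. For each $L$, the conditional densities between $\frac12\rho_L$ and $\frac32\rho_L$ form a closed subset of a separable $L^1$ space. Condition (3.2) is equivalent to countably many equations $E[h_j(\zeta)e^{it(b+G_a)}]=0$ with $t$ rational. Each is measurable in $\xi$ and continuous in $q$ on this subset. The admissible triples $(\xi,L,q)$ thus form a Borel set, and the Jankov–von Neumann theorem provides a measurable selection (Kechris, 1995, Theorem 18.1). If $A=0$, take $(L,q)$ independent of $\xi$.

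Write $X=(\xi,X')$ with $X'\in\mathbb R^{p-d}$. Let $W$ be a uniformly random $(p-d)\times d$ matrix with orthonormal columns, and put
$$\zeta=W^\top X',\qquad B_W=\begin{pmatrix}A^{1/2}\\ W(I-A)^{1/2}\end{pmatrix}.$$
Let $P_W$ be the law of $(X,T,Y)$ under equal allocation, with $Y=b+g_T(B_W^\top X)+\sigma\epsilon$ and $b\sim q(\cdot\mid\xi,\zeta)$. Let $P_0$ give $(\xi,T,Y)$ the same law and make $X'$ independent of it.

**Step 2: correlations.** The ratio $\Lambda_W=dP_W/dP_0$ is the density of $Y$ given $(\xi,\zeta,T)$ divided by its density given $(\xi,T)$. Let $\tilde\rho$ be $\rho_L$ convolved with $N(0,\sigma^2)$. By (S.3), the numerator is at most $\frac32(1+|G_T|/L)^N\tilde\rho(Y)$. By (S.3), (S.7) and Jensen's inequality, the denominator is at least $2^{-3/2}\tilde\rho(Y)$. Hence $E_0\Lambda_W^2\le36$.

Let $\Lambda_{W,j}$ be the Hermite component of $\Lambda_W$ of degree $j$ in $\zeta$. Then $\Lambda_{W,0}=1$, and (3.2) gives $\Lambda_{W,j}=0$ for $1\le j<\kappa$. Gaussian orthogonality gives $|E_0\Lambda_{W,j}\Lambda_{W',j}|\le\|W^\top W'\|^jE_0\Lambda_{W,j}^2$. Therefore
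$$\sum_{j\ge1}|E_0\Lambda_{W,j}\Lambda_{W',j}|\le36\|W^\top W'\|^\kappa. \tag{S.8}$$
For independent $W,W'$, each entry of $W^\top W'$ is distributed as a coordinate of a uniform unit vector. Hence
$$E\|W^\top W'\|^r\le(Cr/p)^{r/2},\qquad r\ge1. \tag{S.9}$$

**Step 3: a deterministic main effect.** Let $\Gamma$ be a tensor of order $D$ with independent standard normal entries, and put $\gamma(x)=\langle\Gamma,(x/|x|)^{\otimes D}\rangle$. Each $\gamma(x)$ is standard normal. The correlation of $\gamma(x)$ and $\gamma(\tilde x)$ is the $D$th power of the cosine between $x$ and $\tilde x$.

Define $\eta(x)$ by applying to $\gamma(x)$ the quantile transformation from $N(0,1)$ to $q(\cdot\mid\xi,W^\top x')$. For fixed $(W,\Gamma)$ this gives an instance of (2.1). Averaging one observation over $\Gamma$ gives $P_W$.

Put $\varepsilon_D=E(|X_1|/|X|)^D$. This tends to zero as $D\to\infty$. Gebelein's inequality bounds the correlation of functions of two jointly normal variables by the absolute correlation of the variables. Together with $2ab\le a^2+b^2$, it gives
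$$\operatorname{Var}_\Gamma\big[E_XF\{X,\gamma(X)\}\big]\le\varepsilon_D\,EF\{X,\gamma(X)\}^2 \tag{S.10}$$
for square integrable $F$. Choose $D$ so that $64n^2e^m\varepsilon_D\le1/p$.

The law of $b$ does not depend on $p$, so we can fix a gauge with $E\Phi(|b|)^2\le1/4$. By (S.10) and Chebyshev's inequality, (C.3) fails with probability at most $\varepsilon_D$. If $A=0$, choosing $N>2r+1$ permits $\Phi(s)=(s/C_r)^r$.

**Step 4: statistical queries.** Fix a query $\psi$ and its propensities $\pi$. Put $\mu_0=E_0\{K\pi_T(X)\psi\}$ and $\mu_W=E_W\{K\pi_T(X)\psi\}$. Then
$$\mu_W-\mu_0=E_0\big[K\pi_T(X)(\psi-\mu_0)(\Lambda_W-1)\big],$$
and $E_0\{K\pi_T(X)(\psi-\mu_0)\}^2\le K\mu_0(1-\mu_0)$.

Let $s=1/(4\sqrt n)$, and let $\varrho$ be the probability of the set of $W$ with $\mu_W-\mu_0>s\sqrt{\mu_0(1-\mu_0)}$. Integrate over this set and apply the Cauchy–Schwarz inequality, (S.8), Hölder's inequality and (S.9). The result is
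$$s^2\varrho^2\le36K\varrho^{2-2/m}(C\kappa m/p)^{\kappa/2}.$$
For small $c$ this gives $\varrho\le e^{-2m}$. The same bound holds for the lower tail.

Let $\mu$ be the true mean of the query under $(W,\Gamma)$. By (S.10), $|\mu-\mu_W|\le1/(8n)$ except with probability $e^{-m}/p$. Outside these exceptional events, $\Delta=|\mu-\mu_0|$ satisfies
$$\Delta\le s\sqrt{\mu(1-\mu)}+s\sqrt\Delta+\frac1{8n}.$$
Using $s\sqrt\Delta\le(s^2+\Delta)/2$ gives $\Delta\le\frac12\sqrt{\mu(1-\mu)/n}+\frac1{2n}$. Thus $\mu_0$ is a valid answer.

Fix the algorithm's random seed and answer each query by $\mu_0$. The queries and the output $\hat P$ then do not depend on $(W,\Gamma)$. All these answers are valid with probability at least $1-2e^{-m}-1/p$.

Take a unit vector $v\in\ker A$. Then $B_Wv=(0,Wv)$ is uniform on a sphere in $\mathbb R^{p-d}$. A loss of at most $1/2$ requires that $\hat P$ have rank $d$ and $|\hat PB_Wv|\ge1/2$. By Markov's inequality this has probability at most $4d/(p-d)$. Conditioning on (C.3) and averaging proves (i).

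**Step 5: low-degree polynomials.** Let $\mathbb P=E_WP_W^n$. Given the covariates, the vector $\{\gamma(X_i)\}_{i\le n}$ is $N(0,\Sigma)$, and $E|\Sigma-I|\le n^2\varepsilon_D$. The total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $\frac32|\Sigma-I|$ (Devroye et al., 2018). So under the prior on $(W,\Gamma)$, conditioned on (C.3), the law of the sample is within $C/p$ of $\mathbb P$.

The squared norm of the projected likelihood ratio equals
$$E_{W,W'}\sum_{j_1+\dots+j_n\le m}\ \prod_{i=1}^nE_0\Lambda_{W,j_i}\Lambda_{W',j_i}.$$
In each nonzero term at most $m/\kappa$ of the $j_i$ are positive. By (S.8) and (S.9), the expression is at most
$$\sum_{r\le m/\kappa}\binom nr36^r(Cm/p)^{\kappa r/2}\le\exp\{C'n(m/p)^{\kappa/2}\}.$$
This proves (ii). ∎

### S.5 Proof of Theorem 5.3

Take a $1/(2J)$-net of the unit sphere with at most $C^p$ points. For a tensor of order $j\le J$, its supremum over unit arguments is at most twice its maximum absolute value over arguments in the net.

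Estimate $E\{\omega_a\mathbf H_j(X)(v_1,\dots,v_j)\}$ for all $a$, all $j\le J$ and all net arguments, using the median of means with $C'p$ blocks. With probability tending to one, every estimate is within $C(\beta_R+R\sqrt{p/n})=o(1)$ of the corresponding value of $B_0^{\otimes j}C_j(g_a-g_1)$. Choose $\hat B$ with orthonormal columns to minimize the largest discrepancy.

The tensors $(\hat B^{\otimes j}-B_0^{\otimes j})C_j(g_a-g_1)$ are then uniformly small on unit arguments. They are supported on a space of dimension at most $2d$, so their Frobenius norms also tend to zero. Consistency follows from (S.4) and Wedin's bound.

For the lower bounds take $\eta=0$. Start from $B=(e_1,\dots,e_d)$ and replace $e_1$ by $e_1\cos t+v\sin t$. Let $v$ range over $e^{cp}$ unit vectors orthogonal to $e_1,\dots,e_d$, with pairwise inner products at most $1/2$ in absolute value. The resulting projectors are separated by at least $(\sin t)/2$.

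Let $\hat g_{a\alpha}$ be the orthonormal Hermite coefficients of $g_a$. The Kullback–Leibler divergence of each sample law from the one at $t=0$ is at most
$$n\sigma^{-2}\sum_{a,\alpha}\hat g_{a\alpha}^2(1-\cos^{\alpha_1}t).$$
This is at most $Cn$ in general, and at most $Cnt^2$ when the gradients are square integrable. Fano's inequality with $t=\pi/2$ and with $t=c\sqrt{p/n}$ gives the two claims. ∎

### S.6 Proofs of Theorem 6.1 and Corollary 6.1

Write $F_i(u)=\sum_ac_{ia}e^{\tau_a^\top u}$ and $\nu_i=\deg Q_i$. The coefficient of $s^{\nu_i}$ in $e^{sb}F_i(s\theta)$ gives
$$\sum_ac_{ia}(b+g_a)^{\nu_i}/\nu_i!=Q_i(\theta).$$
Proposition 3.1 now yields $\kappa\le k$. The converse rests on the following lemma.

**Lemma S.3.** *Suppose $\vartheta$ is $j$-free and $E\{hQ(\vartheta)\}=0$ for all $h\in\mathcal H_j$ and $Q\in\Pi(\mathcal D)$. Then the functions $G_a=\tau_a^\top\vartheta$ have no witness of degree $j$.*

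*Proof.* The matrix $(c_{ia})$ is invertible, so every series (S.1) can be written as
$$\sum_i\tilde u_i(\zeta,s)F_i(s\vartheta)=\sum_i\tilde u_i(\zeta,s)\,s^{\nu_i}\{Q_i(\vartheta)+O(s)\},$$
where the $\tilde u_i$ have coefficients in $\mathcal H_j$. Suppose they are not all zero, and consider the lowest power of $s$ occurring in any $\tilde u_is^{\nu_i}$. Its coefficient in the sum is $\sum_ih_iQ_i(\vartheta)$, with $h_i\in\mathcal H_j$ not all zero. By freeness this is the first nonzero coefficient of the series, and by assumption its mean is zero. ∎

Take $A=P_S$, where $S$ attains the leap. By (S.5), for almost every $\xi$ the section $\vartheta$ satisfies $E\{hQ(\vartheta)\}=0$ for all $h\in\mathcal H_{k-1}$ and $Q\in\Pi(\mathcal D)$. If $\vartheta$ is $(k-1)$-free, Lemma S.3 excludes a witness of degree $k-1$. If $\vartheta$ is constant, any $f$ in (3.1) lies in $\mathcal H_{k-1}$ and has mean zero. Hence $\ell(A)\ge k$.

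Now let $r=1$ and let $\theta$ be a polynomial. A nonconstant section $\vartheta$ is orthogonal to $\mathcal H_{k-1}$, so its degree is at least $k$. In a sum $\sum_mh_m\vartheta^m$ with $\deg h_m<k$, the nonzero term with the largest $m$ has strictly larger degree than the others. Thus $\vartheta$ is $(k-1)$-free, which completes the proof of Theorem 6.1.

For the corollary, $\operatorname{leap}\{\theta\}=k$ by (S.4), with the maximum attained at $S=\{0\}$. Orthogonality of Hermite polynomials gives $E(\theta\nabla^2\theta)=0$, so
$$C_2(\theta^2)=E\nabla^2(\theta^2)=2E(\nabla\theta\nabla\theta^\top).$$
This matrix is positive definite by (C.2). Hence $\operatorname{leap}\{\theta,\theta^2\}\le2$. Equality holds because $C_1(\theta)=0$ and $\theta^2$ is even. ∎

### S.7 Proof of Theorem 6.2

We first construct a finite-valued $\theta_0$ and then perturb it to a polynomial.

Take $Q^*\in\Pi(\mathcal D')\setminus\Pi(\mathcal D)$, and let $D_0$ bound the degrees in both spaces. Choose a finite set $\mathcal U\subset\mathbb R^r$ on which no nonzero polynomial of degree at most $D_0$ vanishes identically. There are weights $c_u$ such that
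$$\sum_{u\in\mathcal U}c_uQ(u)=0\quad\text{for }Q\in\Pi(\mathcal D),\qquad \sum_{u\in\mathcal U}c_uQ^*(u)=1 .$$
For small $\delta>0$, the functions $p_u(z)=|\mathcal U|^{-1}+\delta c_u\operatorname{sign}(z)$ are nonnegative and sum to one.

By Dvoretzky et al. (1951), such a randomized assignment can be replaced by a partition without changing its integrals against finitely many atomless finite measures. Hence there is a measurable $\theta_0:\mathbb R\to\mathcal U$ with
$$E\{\mathrm{He}_l\,1(\theta_0=u)\}=E(\mathrm{He}_l\,p_u),\qquad 0\le l\le k,\quad u\in\mathcal U.$$
Every level set of $\theta_0$ has positive probability. Moreover, $E\{hQ(\theta_0)\}=0$ for $h\in\mathcal H_k$ and $Q\in\Pi(\mathcal D)$, whereas $E\{\mathrm{He}_1Q^*(\theta_0)\}\ne0$.

Suppose $\sum_{l=1}^k\mathrm{He}_l(z)Q^{(l)}\{\theta_0(z)\}=0$ almost everywhere, where $\deg Q^{(l)}\le D_0$. Restricting to each level set shows that every $Q^{(l)}$ vanishes on $\mathcal U$, and hence is zero. In particular, $\theta_0$ is $k$-free.

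Consider the smooth map
$$\mathcal M(\theta)=\big(E\{\mathrm{He}_l\,Q_i(\theta)\}:\ 1\le l\le k,\ Q_i\text{ nonconstant}\big)$$
on the Gaussian space $L^{2D_0}(\mathbb R;\mathbb R^r)$. We have $\mathcal M(\theta_0)=0$. Its derivative at $\theta_0$ is onto. Otherwise $\sum_l\mathrm{He}_l\,\nabla Q^{(l)}(\theta_0)=0$ for some polynomials $Q^{(l)}$ without constant term and not all zero, contrary to the preceding paragraph.

Polynomials are dense in this space, so the derivative is bijective on some finite-dimensional space of polynomials. By the implicit function theorem, every polynomial close enough to $\theta_0$ admits a small correction from that space after which $\mathcal M=0$. We thus obtain polynomials $\theta$ arbitrarily close to $\theta_0$ with $\mathcal M(\theta)=0$.

Freeness, the inequality $E\{\mathrm{He}_1Q^*(\theta)\}\ne0$, and (C.2) for both designs all hold at $\theta_0$ and persist under small perturbations. Lemma S.3 gives $\kappa>k$ under $\mathcal D$, and Theorem 6.1 gives $\kappa=1$ under $\mathcal D'$. ∎
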